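\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\W}{\bm W}
\newcommand{\sgs}{\sigma_{\textup{small}}}
\newcommand{\sgmin}{\sigma_{\textup{min}}}

\title{A short proof of gradient flow convergence\\ for linear Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patel, Savostianov and Schaub showed that gradient flow trains a linear graph
neural network to the global minimum at an exponential rate if the first layer
starts at zero, the other layers have full rank, and one of them is large. Their
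proof traps the flow in a ball by means of a theorem of Chatterjee. We give a
short, self-contained proof with no trapping argument. The decrease of the loss
splits into a part due to the first layer and a part due to the others, and the
inequality $a^2+b^2\geq 2ab$, applied to the two parts, keeps the singular values
of the weights away from zero. This also removes a factor exponential in the depth
from both the rate and the condition on the initialization. The argument carries
over to gradient descent.
\end{abstract}

\section{Introduction}

Linear graph neural networks (GNNs) are a basic model for the training of message
passing networks. Their loss is non-convex, but it decays exponentially under
gradient flow for as long as the layers after the first stay uniformly of full
rank. The difficulty is to show that they do. In this article, we read this off
from the energy identity of the flow.

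\paragraph{Background and related works.}
Xu et al.\ \cite{xu} proved exponential convergence for linear GNNs under a
singular margin assumption, which is a condition on the training trajectory.
Patel, Savostianov and Schaub \cite[Theorem~3.1]{pss} replaced it by a condition on
the initial weights alone, and allowed data of any rank. Using three matrix lemmas
and a Kronecker product calculation, they establish a Polyak--\L ojasiewicz
inequality on a ball around the initialization. They then quote Chatterjee's
theorem \cite{chatterjee} to show that the flow never leaves this ball. We know of
no other published proof of their result.

Chatterjee's theorem belongs to a family of criteria, going back to \L ojasiewicz
\cite{loj}, that confine a trajectory by bounding its length. Oymak and
Soltanolkotabi \cite{os} do this with a potential that adds the distance travelled
to the norm of the residual. Gassiat and Suciu \cite[Proposition~2.2]{gs} give a
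short version in which the Polyak--\L ojasiewicz constant may depend on the
distance. Their argument is the closest to ours, and we compare the two in
Remark~\ref{rem:criteria}.

A second approach uses the conservation laws of deep linear networks. It gives very
short proofs for special initializations, such as one zero layer with all other
layers equal to the identity \cite{wwm}; see \cite{mvm,mamun} for its scope. These
laws do not suffice for the initializations of \cite{pss}
(Remark~\ref{rem:conservation}).

We borrow three ideas. The lower bound on the gradient of one layer by a product of
singular values is the one used in \cite{pss}, and versions of it appear in
\cite{nm,xu}. Differentiating the square root of the loss is \L ojasiewicz's device.
Using $a^2+b^2\geq 2ab$ to produce an exact derivative is familiar from the work of
Modica and Mortola \cite{mm} on phase transitions. No result of these papers is
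assumed below.

\paragraph{Contributions.}
\begin{itemize}
\item We derive \cite[Theorem~3.1]{pss} from one scalar inequality,
\eqref{eqn:key}, between the loss and a normalized smallest singular value of the
weights. The proof needs no ball, no exit time and no general convergence criterion.
\item For a network with $H$ layers, the same proof increases the guaranteed rate by
a factor $4^{H-1}$ and reduces a factor $2^{H+1}$ in the condition on the
initialization to $H+1$. It also allows a non-zero first layer.
\item The discrete form of the inequality gives the convergence of gradient descent
\cite[Theorem~5.1]{pss}.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:flow} contains the main
theorem and its proof. Section~\ref{sec:descent}, which the main theorem does not
need, treats gradient descent.

\section{Preliminaries and problem setup}\label{sec:prelim}

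Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, a matrix or a
tuple of matrices.

\subsection{Linear Graph Neural Networks}

Consider a graph on $n$ nodes with shift matrix $S\in\RR^{n\times n}$ and features
$X\in\RR^{d_x\times n}$. Labels $Y\in\RR^{d_y\times\bar n}$ are given on a set $\ii$
of $\bar n$ nodes. A linear GNN with $H\geq1$ layers has weights
$\W=(W_1,\dots,W_{H+1})$, where $W_\ell\in\RR^{d_\ell\times d_{\ell-1}}$, $d_0=d_x$
and $d_{H+1}=d_y$. Its output is $W_{H+1}\cdots W_1XS^H$. Let $Z=(XS^H)_{*\ii}$
consist of the columns of $XS^H$ indexed by $\ii$, and let $m=\bar nd_y$. The mean
square loss and its infimum are
\[
\LL(\W)=\frac1m\|W_{H+1}\cdots W_1Z-Y\|^2,\qquad \tilde\LL_H=\inf_{\W}\LL(\W).
\]

\paragraph{Assumption.}
As in \cite{pss}, we take $d_1\geq d_2\geq\dots\geq d_{H+1}$. We exclude $Z=0$, for
which the loss is constant, and write $\sigma=\sgs(Z)$ for the smallest non-zero
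singular value of $Z$.

\medskip
Let $\Pi$ be the orthogonal projection onto the row space of $Z$, and put
$R=W_{H+1}\cdots W_1Z-Y\Pi$. The rows of $R$ lie in that space and the rows of
$Y-Y\Pi$ are orthogonal to it, so $m\LL=\|R\|^2+\|Y-Y\Pi\|^2$. Since
$d_1,\dots,d_H\geq d_y$, the product $W_{H+1}\cdots W_1$ can be any $d_y\times d_x$
matrix, so $R=0$ for some weights. Hence the excess loss $L=\LL-\tilde\LL_H$ satisfies
\begin{equation}\label{eqn:loss}
L=\frac1m\|R\|^2,\qquad
\nabla_{W_1}L=\frac2m\,W_2^\top\cdots W_{H+1}^\top RZ^\top .
\end{equation}

\subsection{Preliminaries on singular values}

For $\ell\geq2$ we have $d_\ell\leq d_{\ell-1}$, and so
$\sgmin(W_\ell)=\min_{\|v\|=1}\|W_\ell^\top v\|$. Likewise, $\sigma$ is the minimum of
$\|Zv\|$ over unit vectors $v$ in the row space of $Z$. Applying these two
descriptions to the columns of a matrix $M$ and to the rows of $R$ gives
\begin{equation}\label{eqn:expand}
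\|W_\ell^\top M\|\geq\sgmin(W_\ell)\,\|M\|,\qquad \|RZ^\top\|\geq\sigma\|R\|.
\end{equation}
The first description and the triangle inequality also give
\begin{equation}\label{eqn:lip}
|\sgmin(W_\ell)-\sgmin(W_\ell')|\leq\|W_\ell-W_\ell'\|.
\end{equation}

\section{Convergence analysis of gradient flow training}\label{sec:flow}

We study the gradient flow
\begin{equation}\label{eqn:flow}
\dot W_\ell(t)=-\nabla_{W_\ell}\LL(\W(t)),\qquad 1\leq\ell\leq H+1.
\end{equation}
The second paragraph of the following theorem is \cite[Theorem~3.1]{pss}, with an
explicit threshold.

\begin{thm}\label{thm:flow}
Consider a linear GNN with $H$ layers and non-increasing hidden dimensions, and let
$W_\ell(0)$ have full rank for $2\leq\ell\leq H+1$. Put $s_\ell=\sgmin(W_\ell(0))$ and
\[
s=\min_{2\leq\ell\leq H+1}s_\ell,\qquad
\alpha=\frac{4\sigma^2}{m}\prod_{\ell=2}^{H+1}s_\ell^2,\qquad
\delta=\frac{H+1}{s}\sqrt{\frac{L(\W(0))}{\alpha}} .
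\]
If $\delta<1$, then the flow \eqref{eqn:flow} exists for all time and converges to a
global minimizer $\tilde\W$ of $\LL$. With $\gamma=(1-\delta)^2\alpha$, for all
$T\geq0$,
\begin{equation}\label{eqn:rates}
L(\W(T))\leq e^{-\gamma T}L(\W(0)),\qquad
\|\W(T)-\tilde\W\|^2\leq\frac4\gamma\,L(\W(T)).
\end{equation}

In particular, let $W_1(0)=0$ and let any one of $s_2,\dots,s_{H+1}$ be sufficiently
large, the others being fixed. Then the flow converges to a global minimizer and
\begin{equation}\label{eqn:pss}
\LL(\W(T))-\tilde\LL_H\leq e^{-\frac1m\beta\sigma^2T}\big(\LL(\W(0))-\tilde\LL_H\big),
\qquad \beta=\frac1{4^{H-1}}\prod_{\ell=2}^{H+1}s_\ell^2 .
\end{equation}
It is enough that
\begin{equation}\label{eqn:threshold}
s\prod_{\ell=2}^{H+1}s_\ell\geq(H+1)\,\frac{\|Y\Pi\|}{\sigma}.
\end{equation}
\end{thm}

The idea is that the first layer moves fast while the other layers are far from
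singular, and the other layers must move in order to become singular. Both motions
use up loss, and there is only $L(\W(0))$ to spend.

\begin{proof}
The vector field is polynomial, so \eqref{eqn:flow} has a unique solution on a maximal
interval $[0,t^*)$. We work on this interval and write $L(t)=L(\W(t))$. If $L$ vanishes
at some time, the solution passes through an equilibrium, so it is constant and the
conclusions are trivial. Assume therefore that $L>0$, and define
\[
\mu(t)=\min_{2\leq\ell\leq H+1}\frac{\sgmin(W_\ell(t))}{s_\ell},\qquad
\text{so that }\mu(0)=1 .
\]

\emph{Splitting the decrease of the loss.}
By \eqref{eqn:loss}, and \eqref{eqn:expand} applied one factor at a time,
\begin{equation}\label{eqn:first}
\|\dot W_1\|^2\geq\frac{4\sigma^2}{m^2}\,\|R\|^2\prod_{\ell=2}^{H+1}(\mu s_\ell)^2
=\alpha\mu^{2H}L .
\end{equation}
By \eqref{eqn:lip}, $s|\mu(t')-\mu(t)|\leq\max_{\ell\geq2}\|W_\ell(t')-W_\ell(t)\|$.
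Thus $\mu$ is locally Lipschitz, and $s|\dot\mu|\leq\max_{\ell\geq2}\|\dot W_\ell\|$
almost everywhere. Consequently, for almost every $t$,
\begin{equation}\label{eqn:key}
\boxed{\;-\dot L=\|\dot W_1\|^2+\sum_{\ell=2}^{H+1}\|\dot W_\ell\|^2
\;\geq\;\alpha\mu^{2H}L+s^2\dot\mu^2 .\;}
\end{equation}

\emph{The singular values.}
The right side of \eqref{eqn:key} is at least $2s\sqrt{\alpha L}\,\mu^H|\dot\mu|$.
Dividing by $2\sqrt L$ gives
\[
-\frac{d}{dt}\sqrt L\;\geq\;\frac{s\sqrt\alpha}{H+1}\,\Big|\frac{d}{dt}\mu^{H+1}\Big| .
\]
Integrating from $0$ to $t$ yields $|\mu(t)^{H+1}-1|\leq\delta$. Hence
$\mu^H\geq(1-\delta)^{H/(H+1)}\geq1-\delta$ on $[0,t^*)$.

\emph{The rate and the limit.}
Now \eqref{eqn:first} gives $-\dot L=\|\dot\W\|^2\geq\gamma L$, which proves the first
bound in \eqref{eqn:rates} for $T<t^*$. It also gives
$\|\dot\W\|\leq-\dot L/\sqrt{\gamma L}$, so that
\[
\int_T^{t^*}\|\dot\W\|\,dt\leq2\sqrt{L(T)/\gamma}.
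\]
The solution is therefore bounded, which forces $t^*=\infty$, and it has a limit
$\tilde\W$ that obeys the second bound. By the first bound, $L(\tilde\W)=0$.

\emph{The case $W_1(0)=0$.}
Here $L(0)=\|Y\Pi\|^2/m$, so \eqref{eqn:threshold} says exactly that
$\delta\leq\frac12$. Then $\gamma\geq\alpha/4=4^{H-1}\beta\sigma^2/m$, and
\eqref{eqn:pss} follows. The right side of \eqref{eqn:threshold} does not depend on the
weights, and the left side tends to infinity when any one $s_\ell$ does.
\end{proof}

\begin{rem}[Comparison of constants]
In the proof in \cite{pss}, ``sufficiently large'' means
$4L(\W(0))\leq r^2\beta\sigma^2/m$ with $r=s/2$. This is \eqref{eqn:threshold} with
$2^{H+1}$ in place of $H+1$. So Theorem~\ref{thm:flow} covers every initialization
admitted there, with a rate at least $4^{H-1}$ times as large. For those
initializations $4L(\W(0))/\gamma\leq r^2$, so \eqref{eqn:rates} also gives the estimate
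$\|\W(T)-\tilde\W\|^2\leq r^2e^{-\beta\sigma^2T/m}$ obtained in that proof.
\end{rem}

\begin{rem}[Comparison with the general criteria]\label{rem:criteria}
The criteria of \cite{chatterjee,gs,os} reach the singular values indirectly. One bounds
them from below in terms of the distance to $\W(0)$, and then shows that the trajectory
is short enough for this bound to stay positive. In the proof above, the singular values
are controlled first, and the length is estimated only after the rate is known. This is
possible because the two terms on the right of \eqref{eqn:key} come from different
layers, a fact that the general criteria do not use.

The splitting also gains a factor two. At distance $u<s$ from $\W(0)$, the estimate
\eqref{eqn:first} gives $\|\nabla L\|\geq(1-u/s)^H\sqrt{\alpha L}$, and with this input
\cite[Proposition~2.2]{gs} requires $\delta<\frac12$. The constant in our condition
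$\delta<1$ cannot be increased. Indeed, take $H=1$, scalar weights, $Z=1$, $Y=y>0$ and
$\W(0)=(-1,1)$. Then $\delta=1+y$, and the flow stays on the line $W_1=-W_2$, where
$L\geq y^2$.
\end{rem}

\begin{rem}[Conservation laws do not suffice]\label{rem:conservation}
The flow conserves the matrices $W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$, and
\cite{mvm,wwm} deduce a rate from them. Take $H=3$, $Z=I_2$,
$Y=\operatorname{diag}(1,0)$ and $a\geq1$, and consider the weights
\begin{align*}
\W&=\big(0,\ \operatorname{diag}(\sqrt2,1),\ I_2,\ aI_2\big),\\
\W'&=\Big(0,\ \big(\begin{smallmatrix}0&1\\ \sqrt2&0\end{smallmatrix}\big),\
\operatorname{diag}(0,\sqrt2),\ \operatorname{diag}\big(\sqrt{a^2-1},\sqrt{a^2+1}\big)\Big).
\end{align*}
Both have $L=\frac14$ and the conserved matrices $\operatorname{diag}(2,1)$,
$\operatorname{diag}(-1,0)$ and $(a^2-1)I_2$. Theorem~\ref{thm:flow} applies to $\W$ for
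large $a$, whereas $\W'$ is a critical point. Hence no gradient bound that depends only
on the data, the conserved matrices and the loss can prove the theorem.
\end{rem}

\section{Convergence analysis of gradient descent training}\label{sec:descent}

We keep the notation of Theorem~\ref{thm:flow} and consider the iteration
$\W^{(k+1)}=\W^{(k)}-\eta\nabla\LL(\W^{(k)})$ with $\W^{(0)}=\W(0)$. A ball is needed
here, but only to choose the step size.

\begin{thm}\label{thm:descent}
Suppose that $\delta\leq\frac14$. Let $\eta>0$ be so small that
$\eta\|\nabla L\|\leq s$ and $\eta\|\nabla^2L\|_{\mathrm{op}}\leq1$ on the closed ball of
radius $2s$ around $\W^{(0)}$. Then $\W^{(k)}$ converges to a global minimizer, and
\[
L(\W^{(k)})\leq\Big(1-\frac{\eta\alpha}{8}\Big)^kL(\W^{(0)}),\qquad k\geq0 .
\]
\end{thm}

\begin{proof}
Let $L_k$, $\mu_k$ and $g_k$ be the values of $L$, $\mu$ and $\|\nabla L\|$ at
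$\W^{(k)}$. The two estimates behind \eqref{eqn:key} give
\begin{equation}\label{eqn:keydisc}
g_k^2\geq\alpha\mu_k^{2H}L_k+s^2(\mu_{k+1}-\mu_k)^2/\eta^2 .
\end{equation}
We show by induction that $\mu_k^{H+1}\geq\frac12$ and $\sum_{j<k}\eta g_j\leq s$. This
is clear for $k=0$. Assume it up to $k$, and let $j\leq k$. The segment from $\W^{(j)}$
to $\W^{(j+1)}$ lies in the ball, so Taylor's formula and \eqref{eqn:keydisc} give
\begin{equation}\label{eqn:step}
L_j-L_{j+1}\geq\tfrac12\eta g_j^2,\qquad g_j^2\geq\tfrac14\alpha L_j .
\end{equation}
Put $\Delta_j=\sqrt{L_j}-\sqrt{L_{j+1}}$. If $L_j>0$, then
$\Delta_j\geq\eta g_j^2/(4\sqrt{L_j})$. Applying $a^2+b^2\geq2ab$ to
\eqref{eqn:keydisc}, and then the convexity of $x^{H+1}$ on $[0,\infty)$, we get
\[
\Delta_j\geq\frac{s\sqrt\alpha}{2}\,\mu_j^H|\mu_{j+1}-\mu_j|
\geq\frac{s\sqrt\alpha}{2(H+1)}\big(\mu_j^{H+1}-\mu_{j+1}^{H+1}\big).
\]
The second inequality in \eqref{eqn:step} gives $\Delta_j\geq\sqrt\alpha\,\eta g_j/8$.
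Both bounds also hold if $L_j=0$, since then $g_j=0$. Summing them over $j\leq k$ yields
\[
\mu_{k+1}^{H+1}\geq1-2\delta\geq\frac12,\qquad
\sum_{j\leq k}\eta g_j\leq\frac{8\delta s}{H+1}\leq s,
\]
which closes the induction. Thus \eqref{eqn:step} holds for all $j$, and the rate
follows. The steps are summable, so the iterates converge, and $L$ vanishes at the limit.
\end{proof}

\begin{rem}
The proof of \cite[Theorem~5.1]{pss} assumes $16L(\W^{(0)})<r^2\beta\sigma^2/m$, that is,
$\delta<(H+1)/2^{H+3}$. This implies $\delta\leq\frac14$. Since
$\alpha/8\geq\beta\sigma^2/(2m)$, Theorem~\ref{thm:descent} contains that result.
\end{rem}

\section{Conclusion}

Exponential convergence of gradient flow for linear GNNs follows from the scalar
inequality \eqref{eqn:key}. The geometric mean of its two terms keeps the layers of full
rank, and its first term then gives the rate. The graph enters only through the row space
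and the smallest non-zero singular value of $(XS^H)_{*\ii}$. The factor $4^{-(H-1)}$ in
the earlier rate came from allowing every singular value to halve on a fixed ball, and it
is not needed.

\end{document}
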